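# The Effective Sample Size of a Trajectory: Minimax Wavelet Density Estimation for Continuous Time Functional Reversible Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many independent observations a continuous record of length $T$ is worth for wavelet density estimation on a general state space. We consider stationary reversible Markov processes with a bounded density and with relaxation rates bounded below by $0<\lambda_1\le\lambda_2\le\cdots$. We prove a logarithm-free oracle inequality for hard thresholding, in orthonormal bases whose first $n$ squares sum to $O(n)$ uniformly. On the intersection of a Besov ball and a weak Besov ball with exponent $\theta\in(0,1)$, it gives the squared $L^2$ rate
$$\inf_{N\ge1}\Big\{N^{-\theta}+\sum_{k\le N}\frac{e^{-T\lambda_k/N}}{T\lambda_k}\Big\}.$$
This rate is attained without knowing $\theta$ or the spectrum. It is minimax under three compatibility conditions on the basis and the dynamics. We construct wavelets on a Gaussian Hilbert space that satisfy them. For stochastic heat equations with gradient drift, the minimax rate on the resulting class is $(T\ln^2T)^{-\theta}$. Sampling with mesh $\Delta\le1$ preserves it if and only if $\Delta=O(\ln^{-3}T)$.

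**Keywords:** density estimation; functional data; continuous time; hard thresholding; weak Besov spaces; minimax rates; heat trace

**MSC:** 62G07; 62G20; 62M05; 60J25

## 1. Introduction and Motivations

Goh [1] constructed wavelet bases for Hilbert spaces of functions on general sets. Chesneau, Kachour and Maillot [2] used them to estimate the density of independent functional observations. Their hard thresholding estimator has risk $O((\ln n/n)^\theta)$ on the intersection of a Besov space and a weak Besov space, which is its maxiset in the sense of [3]. Didi and Bouzebda [4] transferred the estimator to a stationary process observed on $[0,T]$. They retain about $T/\ln T$ coefficients, use the threshold $\kappa\sqrt{\ln T/T}$, and state the rate $(\ln T/T)^\theta$.

This calibration treats one unit of time as one observation. Yet [4] also recalls that a scalar path can yield the parametric rate $1/T$ [5]. Moreover, the hypotheses of [4] involve a prediction lag $\delta$ that appears in neither the threshold nor the rate. What should replace $T/\ln T$, and how much of the advantage of continuous time survives when each observation is a curve?

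In finite dimension, parametric rates are studied in [5–7]. For diffusions in dimension $d\ge3$, the pointwise squared rate on Hölder classes is $T^{-2s/(2s+d-2)}$; see [8–10] for this and for anisotropic and adaptive versions. Extensions to other Markov processes, to manifolds and to sampled data appear in [11–13]. These works rest on finite-dimensional geometry and use kernel estimators. Thresholding under dependence is treated in [14] for weakly dependent sequences, and in [15] for Gaussian noise with thresholds that vary by level. In infinite dimension, Maillot and Chesneau [16] consider regression in continuous time, and Wang [17] obtains logarithmic Wasserstein bounds for the occupation measures of stochastic partial differential equations. We know of no earlier minimax rate for the invariant density of such an equation.

We answer the question for reversible Markov processes with a spectral gap. The formula in the abstract is an upper bound under conditions (E), (F) and (C) below. It is the minimax rate when (L.1)–(L.3) also hold. With the bases of Section 5, it gives the following rates.

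| Dynamics | Order of $\lambda_k$ | Minimax rate |
|---|---|---|
| Jumps at a bounded rate | $1$ | $(\ln T/T)^\theta$ |
| Stochastic heat equation | $\ln^3(ek)$ | $(T\ln^2T)^{-\theta}$ |
| Diffusion, $d\ge3$ | $k^{2/d}$ | $T^{-d\theta/(d-2+2\theta)}$ |
| Diffusion, $d=2$ | $k$ | $\ln T/T$ |
| Diffusion, $d=1$ | $k^2$ | $1/T$ |

The main difficulty is that the best estimator may retain $N\gg T$ coefficients, with threshold $N^{-1/2}$, while the basis functions may be as large as $\sqrt N$. At this scale, Bernstein's inequality based on the spectral gap [18] is trivial. Theorem 1 uses the whole spectrum to count the coefficients that can have a poor Bernstein constant. It needs no heat kernel estimate and no smoothness of the basis.

Several tools are borrowed. Lemma 1 comes from Wu [19] and Gao, Guillin and Wu [20]. Smoothing an occupation measure by the semigroup is used in [17]. Linear aggregation of density estimators is due to Rigollet and Tsybakov [21], and our sparse priors follow Donoho and Johnstone [22].

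Section 2 describes the bases and function classes. Sections 3 and 4 treat density and regression estimation. Section 5 gives applications, Section 6 concludes, and Section 7 contains the proofs.

## 2. Multiresolution Analysis

Let $\nu$ be a probability measure on a Polish space $S$, and let $H=L^2(\nu)$ be the real Hilbert space with norm $\|\cdot\|$. Fix an orthonormal basis $\psi_0=1,\psi_1,\psi_2,\dots$ satisfying

**(E)** $\sum_{j=1}^n\psi_j(x)^2\le C_E\,n$ for all $x\in S$ and $n\ge1$.

Goh's construction starts from an orthonormal basis $(e_m)$ and nested finite index sets $\mathcal I_k$. It replaces the functions indexed by $\mathcal J_k=\mathcal I_{k+1}\setminus\mathcal I_k$ with another orthonormal basis of their span. This leaves the sum of their squares unchanged. Thus (E) follows from condition (E.2) of [4] if the wavelets are listed level by level and $|\mathcal I_{k+1}|/|\mathcal I_k|$ is bounded.

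### Besov Space

Write $\beta_j=\langle f,\psi_j\rangle$. Fix $\theta\in(0,1)$, $Q>0$ and $C_f\ge3/2$.

**Definition 1.** The class $\mathcal F_\theta$ consists of the probability densities $f\le C_f$ such that, for all $n\ge1$ and $u>0$,
$$\sum_{j>n}\beta_j^2\le Qn^{-\theta},\qquad \#\{j\ge1:|\beta_j|>u\}\le Qu^{-2(1-\theta)}.\tag{1}$$

For dyadic levels, (1) defines a ball of the space $\mathcal B^{\theta/2}_\infty(H)\cap\mathcal W^{2(1-\theta)}(H)$ used in [2,4].

Constants $c,C$ may depend on $\theta$ and on the fixed quantities in the hypotheses. They never depend on $T$, on the sampling mesh, or on the process within the model. The symbol $\asymp$ means equality up to such constants.

## 3. The Density Estimation

Let $(X_t)$ be a stationary càdlàg Markov process with marginal law $\mu$. We call it reversible if its semigroup $P_t=e^{-tA}$ is symmetric and strongly continuous on $L^2(\mu)$. Write $\mathcal E(u)=\|A^{1/2}u\|_{L^2(\mu)}^2$. The relaxation rates are the min–max values
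$$\gamma_k=\inf_{\dim E=k+1}\ \sup_{0\ne u\in E}\frac{\mathcal E(u)}{\mu(u^2)},\qquad k\ge1,$$
with $\inf\emptyset=\infty$. If the spectrum is discrete, these are the eigenvalues of $A$ on centered functions. We do not assume that it is discrete.

Fix a sequence $0<\lambda_1\le\lambda_2\le\cdots$. Our hypotheses are:

**(C)** $X$ is reversible and $\gamma_k\ge\lambda_k$ for all $k\ge1$.

**(F)** $\mu=f\nu$, with $f\le C_f$.

For integers $N\ge1$, put
$$V_T(N)=\sum_{k=1}^N\frac{e^{-T\lambda_k/N}}{T\lambda_k},\qquad R_T=\inf_{N\ge1}\{N^{-\theta}+V_T(N)\}.\tag{2}$$
Let $\mathcal P$ be the set of all processes satisfying (C) whose marginal density belongs to $\mathcal F_\theta$.

### Density Function Estimator

Set $\mu_T(g)=T^{-1}\int_0^Tg(X_t)\,dt$ and $\widehat\beta_j=\mu_T(\psi_j)$. For a fixed $\kappa>0$, define
$$\widehat f_N=1+\sum_{j=1}^N\widehat\beta_j\,\mathbf 1\{|\widehat\beta_j|\ge\kappa N^{-1/2}\}\,\psi_j.\tag{3}$$
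The estimator of [4] corresponds to $N\asymp T/\ln T$.

**Theorem 1.** *Assume (C). Let $g_1,\dots,g_N$ be measurable functions such that, for all $a\in\mathbb R^N$ and all $x$,*
$$\mu\Big(\big(\textstyle\sum_ja_jg_j\big)^2\Big)\le B|a|^2,\qquad\sum_jg_j(x)^2\le BN.$$
*There is an absolute constant $C_0$ such that, for every $T>0$,*
$$\sum_{j=1}^N\mathbb E\Big(|\mu_T(g_j)-\mu(g_j)|-21\sqrt{B/N}\Big)_+^2\le C_0B\,V_T(N).$$

**Theorem 2.** *Assume (E), (F) and (C). Put $B=\max(C_E,C_f)$ and $a=\lceil42^2B/\kappa^2\rceil$. For all $T>0$ and $N\ge1$,*
$$\mathbb E\|\widehat f_N-f\|^2\le8\sum_{j=1}^N\min\Big(\beta_j^2,\frac{\kappa^2}N\Big)+\sum_{j>N}\beta_j^2+8C_0B\,V_T(aN).\tag{4}$$
*For large $T$, a suitable deterministic $N$ gives $\sup_{\mathcal P}\mathbb E\|\widehat f_N-f\|^2\le CR_T$.*

### Comments on the Method of Estimation

The best $N$ plays the role of an effective sample size, and it depends on unknown quantities. The following procedure has no tuning parameter. Put $K=\lceil\ln^2T\rceil$.

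1. From the record on $[0,T/3]$, compute (3) with $\kappa=1$ and $N=2^m$, for $0\le m<K$.
2. Take an orthonormal basis $(u_i)$ of the span of the functions $\widehat f_{2^m}-1$.
3. Set $\widetilde f=1+\sum_i\big(\frac3T\int_{2T/3}^Tu_i(X_t)\,dt\big)u_i$.

**Theorem 3.** *Assume (E). For every $\theta$, $Q$, $C_f$ and $(\lambda_k)$ as above, $\sup_{\mathcal P}\mathbb E\|\widetilde f-f\|^2\le CR_T$ for large $T$.*

### Optimality

Let $\mathcal D$ be the set of finite expansions $1+\sum_{j\ge1}\beta_j\psi_j$ with values in $[1/2,3/2]$. Consider a reversible reference process with marginal $\nu$, law $\mathbb P_1$, operator $A_0$, form $\mathcal E_0$ and relaxation rates $\gamma_k^0$. Assume:

**(L.1)** $\gamma_k^0\ge3\lambda_k$ and $\mathcal E_0(\psi_k)\le C_L\lambda_k$ for all $k\ge1$.

**(L.2)** For $f\in\mathcal D$, the function $\sqrt f$ is in the domain of $A_0$, and $A_0\sqrt f$ is bounded.

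**(L.3)** There are finite sets $F_n\subset S$ such that $\|g\|_\infty\le2\max_{F_n}|g|$ on the span of $\psi_1,\dots,\psi_n$, and $\ln|F_n|=O(n^\epsilon)$ for every $\epsilon>0$.

For $f\in\mathcal D$ and $h=\sqrt f$, define the classical ground state transform on $[0,T]$ by
$$\frac{d\mathbb P_f}{d\mathbb P_1}=h(X_0)h(X_T)\exp\int_0^T\frac{A_0h}{h}(X_t)\,dt.\tag{5}$$
It is reversible with marginal $f\nu$. For a diffusion, it adds a gradient drift and leaves the noise unchanged. Put $\mathcal P_0=\{\mathbb P_f:f\in\mathcal D\cap\mathcal F_\theta\}$.

**Theorem 4.** *Assume (E) and (L.1)–(L.3). Then $\mathcal P_0\subset\mathcal P$. For every model $\mathcal Q$ between these two sets, and for large $T$,*
$$\inf_{\widehat f}\ \sup_{\mathcal Q}\ \mathbb E\|\widehat f-f\|^2\asymp R_T,$$
*where the infimum is over all estimators based on $(X_t)_{0\le t\le T}$.*

**Proposition 1.** *As $T\to\infty$, the following hold.*

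*(i) If $\lambda_k\asymp\ln^b(ek)$ with $b\ge0$, then $R_T\asymp(T^{-1}\ln^{1-b}T)^\theta$.*

*(ii) If $\lambda_k\asymp k^{2/d}$, then $R_T\asymp T^{-d\theta/(d-2+2\theta)}$ for $d>2$, and $R_T\asymp\ln T/T$ for $d=2$.*

*(iii) $R_T\asymp(\ln T/T)^\theta$ if and only if $(\lambda_k)$ is bounded.*

*(iv) $R_T=O(T^{-\theta})$ if and only if $\sum_ke^{-t\lambda_k}<\infty$ for some $t>0$. Also, $R_T=o(T^{-\theta})$ if and only if this holds for all $t>0$.*

*(v) $R_T\asymp1/T$ if and only if $\sum_k1/\lambda_k<\infty$.*

**Comments on hypotheses.** Conditions (C.0) and (C.1) of [4] concern the time average $\bar f_T$ of the conditional densities of $X_t$ given the past up to $t-\delta$. Extend $X$ to negative times. If $P_\delta$ is Hilbert–Schmidt, these densities exist, and an eigenfunction expansion gives
$$\mathbb E\int_{\{f>0\}}\frac{(\bar f_T-f)^2}{f}\,d\nu\asymp\sum_{k\ge1}\frac{e^{-2\delta\gamma_k}}{T\gamma_k}\qquad(T\gamma_1\ge2).$$
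Thus, for $\lambda_k=\gamma_k$, the term $V_T(N)$ is a truncated version of the error in (C.1) at lag $T/(2N)$. The lag acts as a bandwidth, and the matching threshold has order $\sqrt{\delta/T}$. By (iv), the logarithm can be dropped from $R_T$ exactly when $P_\delta$ is Hilbert–Schmidt for some lag.

Condition (C) is stronger than ergodicity. We do not use the theorems of [4], whose proofs bound the predictable part of each coefficient error by $o(1)$ and then discard it.

## 4. The Regression Estimation

Suppose that the pair $(X_t,Y_t)$ satisfies (C), and that $X_t$ has a known density $f\ge c_f>0$. For a bounded measurable $\rho$, let $m(x)=\mathbb E[\rho(Y_t)\mid X_t=x]$. Following [4], put $g_j(x,y)=\rho(y)\psi_j(x)/f(x)$ and
$$\widehat m_N=\sum_{j=0}^N\mu_T(g_j)\,\mathbf 1\{|\mu_T(g_j)|\ge\kappa N^{-1/2}\}\,\psi_j.$$

**Corollary 1.** *Under these assumptions and (E), if the coefficients of $m$ satisfy (1), then $\mathbb E\|\widehat m_N-m\|^2\le CR_T$ for large $T$ and a suitable $N$.*

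Taking an indicator for $\rho$ covers conditional distributions and curve discrimination.

## 5. Applications

### 5.1. Jump Processes and Finite-Dimensional Diffusions

The process that resamples from $\nu$ at rate one has $A_0u=u-\nu(u)$. Conditions (L.1) and (L.2) hold with $\lambda_k=1/3$. For any basis satisfying (E) and (L.3), the minimax rate is therefore $(\ln T/T)^\theta$.

On the $d$-dimensional torus, take Brownian motion as the reference and use periodized, compactly supported $C^2$ wavelets. Then $\gamma_k^0\asymp k^{2/d}$ and $\mathcal E_0(\psi_k)\le Ck^{2/d}$. Condition (E) follows from bounded overlap, and (L.2) from smoothness. A grid of polynomial size gives (L.3), because $\|\nabla g\|_\infty\le Cn^3\|g\|_\infty$ on the span of the first $n$ wavelets. The process $\mathbb P_f$ solves $dX_t=\nabla\ln f(X_t)\,dt+\sqrt2\,dW_t$.

For $d\ge3$ and $\theta=2s/(2s+d)$, the rate is $T^{-2s/(2s+d-2)}$. Thus the Hölder rate holds on the whole class (1), with no logarithmic loss.

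### 5.2. Curve-Valued Diffusions

Identify a separable Hilbert space $S$ with $\ell^2$. Let $s_i>0$ satisfy $\sum_is_i^2i^\epsilon<\infty$ for some $\epsilon>0$, and put $Z_i(x)=x_i/s_i$. Let $\nu$ be the Gaussian measure under which the $Z_i$ are independent standard normal variables. The reference process has independent coordinates
$$dZ_i=-a_iZ_i\,dt+\sqrt{2a_i}\,dW_i,\qquad a_i\asymp i^\alpha,\quad\alpha>0.\tag{6}$$
It has continuous paths by Kolmogorov's criterion. Its eigenfunctions are Hermite polynomials, which violate (E), so we construct another basis.

Let $\Phi$ be the standard normal distribution function, and put $U_i=\Phi(Z_i)-1/3$ modulo one. The shift ensures that every dyadic value is attained. For finitely supported integer sequences $m$, the functions
$$e_m=\cos(2\pi m\cdot U)+\sin(2\pi m\cdot U)$$
form an orthonormal basis of $H$.

List the pairs $(i,r)$ of positive integers in nondecreasing order of $i^\alpha4^r$. Let $r_i(k)$ count the pairs with first entry $i$ among the first $k$. Set
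$$\mathcal I_k=\{m:-2^{r_i(k)-1}<m_i\le2^{r_i(k)-1}\text{ for all }i\},\qquad\mathcal J_k=\mathcal I_{k+1}\setminus\mathcal I_k.$$
Let $\eta$ range over the $2^k$ points of $S$ with $U_i(\eta)\in2^{-r_i(k)}\mathbb Z/\mathbb Z$ for all $i$. Define
$$\psi_{k,\eta}=2^{-k/2}\sum_{m\in\mathcal J_k}e_m(\eta)\,e_m,\qquad k\ge0.\tag{7}$$
List the functions of level $k$ as $\psi_j$, $2^k\le j<2^{k+1}$.

**Theorem 5.** *Together with the constant function, (7) is an orthonormal wavelet basis in the sense of [1]. It satisfies (E) and (L.1)–(L.3), with $\lambda_k=c\ln^{1+\alpha}(ek)$ for a sufficiently small $c>0$. Hence the minimax rate in Theorem 4 is $(T\ln^\alpha T)^{-\theta}$.*

In the sine basis of $L^2(0,1)$, take $a_i=\pi^2i^2$ and $s_i=1/(\pi i)$. Then $\nu$ is the law of the Brownian bridge. The process $\mathbb P_f$ solves the stochastic heat equation
$$dX_t=\big(X_t''+\nabla\ln f(X_t)\big)\,dt+\sqrt2\,dW_t$$
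with Dirichlet boundary conditions and space–time white noise. The minimax rate is $(T\ln^2T)^{-\theta}$.

### 5.3. The Sampling Mesh

Remark 4 of [4] leaves the choice of a sampling mesh open. Suppose that only $X_\Delta,\dots,X_{n\Delta}$ are observed, with $T=n\Delta$. Replace the time averages in (3) by sample averages.

**Theorem 6.** *Let $0<\Delta\le1$ and let $T$ be large.*

*(i) Under (E), a suitable $N$ gives $\sup_{\mathcal P}\mathbb E\|\widehat f_N-f\|^2\le C\{R_T+(\ln n/n)^\theta\}$.*

*(ii) In the setting of Theorem 5, the minimax risk from the sample, over any model between $\mathcal P_0$ and $\mathcal P$, has order*
$$(T\ln^\alpha T)^{-\theta}+(\ln n/n)^\theta.$$
*In particular, the continuous time rate is preserved if and only if $\Delta=O(\ln^{-1-\alpha}T)$.*

## 6. Concluding Remarks

For the models of Theorem 4, one truncated heat trace determines the threshold, the resolution and the minimax risk. For the curve-valued diffusions of Section 5.2, continuous observation improves on the rate $(\ln T/T)^\theta$ by exactly the factor $(\ln T)^{\theta(1+\alpha)}$.

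Three restrictions should be kept in mind. First, we do not treat general ergodic processes. Second, Corollary 1 is only an upper bound. Third, (1) is a strong assumption in infinite dimension, since the first $k$ levels of (7) involve at most $k$ coordinates. The oracle inequality (4) does not require (1).

## 7. Proofs

We first record some facts about (2). Since $V_T$ is nondecreasing, for every $N$,
$$\min\{N^{-\theta},V_T(N)\}\le R_T\le N^{-\theta}+V_T(N).\tag{8}$$
Taking $N=\lceil T\rceil$ on the left and $N=\lfloor\lambda_1T/\ln T\rfloor$ on the right gives $c/T\le R_T\le C(\ln T/T)^\theta$ for large $T$. Take an $N$ that attains $R_T$ within a factor of two, and truncate it at $\lceil T^{1/\theta}\rceil$. The resulting integer $N_*$ satisfies
$$N_*^{-\theta}+V_T(N_*)\le CR_T,\qquad cT/\ln T\le N_*\le\lceil T^{1/\theta}\rceil.\tag{9}$$

The next two lemmas assume (C). We write $\bar g=g-\mu(g)$, and $A^{-1}$ acts on centered functions.

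**Lemma 1** ([19,20]). *Let $g$ be bounded and centered, and put $v=\mu(gA^{-1}g)$. Suppose that $|\mu(gu^2)|\le M\mathcal E(u)$ for all centered $u$ in the domain of $\mathcal E$. Then*
$$\ln\mathbb Ee^{sT\mu_T(g)}\le\frac{Ts^2v}{1-|s|M}\qquad(|s|M<1).$$
*Moreover, every bounded centered $g$ satisfies $\mathbb E\mu_T(g)^2\le2v/T$.*

**Proof.** The Feynman–Kac formula gives, for bounded $g$,
$$\ln\mathbb Ee^{T\mu_T(g)}\le T\sup\{\mu(gh^2)-\mathcal E(h):\mu(h^2)=1\}.\tag{10}$$
Write $h=\mu(h)+u$. Since $|\mu(h)|\le1$ and $\mu(gu)^2\le v\mathcal E(u)$,
$$s\mu(gh^2)-\mathcal E(h)\le2|s|\sqrt{v\mathcal E(u)}-(1-|s|M)\mathcal E(u)\le\frac{s^2v}{1-|s|M}.$$
One may always take $M=\|g\|_\infty/\lambda_1$. Letting $s\to0$ gives the last assertion. □

**Lemma 2.** *Suppose that $\mu((\sum_{j\le N}a_jg_j)^2)\le|a|^2$ for all $a$. If $\Psi\ge0$ is nonincreasing on $[\lambda_1,\infty]$, then*
$$\sum_{j\le N}\mu(\bar g_j\Psi(A)\bar g_j)\le\sum_{k\le N}\Psi(\gamma_k).$$

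**Proof.** By the min–max principle, the spectrum on centered functions below $\gamma_N$ consists of the eigenvalues $\gamma_k<\gamma_N$. Let $\varphi_k$ be corresponding orthonormal eigenfunctions. On centered functions,
$$\Psi(A)\le\Psi(\gamma_N)I+\sum_{\gamma_k<\gamma_N}\big(\Psi(\gamma_k)-\Psi(\gamma_N)\big)\varphi_k\otimes\varphi_k.$$
The hypothesis gives $\mu(\bar g_j^2)\le1$ and, by duality, $\sum_j\mu(g_j\varphi_k)^2\le1$. Summing over $j$ proves the claim. □

**Proof of Theorem 1.** By scaling, take $B=1$. Put $\delta=T/N$ and write
$$\bar g_j=P_\delta\bar g_j+z_j,\qquad z_j=g_j-P_\delta g_j.$$
Lemmas 1 and 2, with $\Psi(\gamma)=e^{-2\delta\gamma}/\gamma$, give $\sum_j\mathbb E\mu_T(P_\delta\bar g_j)^2\le2V_T(N)$. With $\zeta_j=\sqrt N\mu_T(z_j)$, it remains to prove that
$$\sum_j\mathbb E(|\zeta_j|-21)_+^2\le CN\,V_T(N)\tag{11}$$
for an absolute constant $C$. Since $(1-e^{-\delta\gamma})^2/\gamma\le\delta$, Lemma 1 gives $\mathbb E\zeta_j^2\le2$ for every $j$.

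*Step 1: counting bad indices.* Define
$$b_j(x)^2=\int(g_j(y)-g_j(x))^2P_\delta(x,dy).$$
Then $|z_j|\le b_j$ and $\sum_jb_j^2\le4N$. For an integer $q\ge1$, put
$$G_q=\sum_{k\le N:\ \delta\gamma_k\le q}\gamma_k^{-1}.$$

If $\delta\gamma_N\le q$, call every index $q$-bad. In this case $N\le qG_q/\delta$.

Otherwise, the centered spectral subspace for $[0,q/\delta]$ has an orthonormal eigenbasis $\varphi_1,\dots,\varphi_m$, with $0\le m<N$. Set
$$\omega_j=\sum_{k\le m}\frac1{\gamma_k}\Big(\mu(g_j\varphi_k)^2+\frac{\mu(b_j^2\varphi_k^2)}{4N}\Big),$$
so that $\sum_j\omega_j\le2G_q$. Call $j$ $q$-bad if $\omega_j>\delta/q^2$. In both cases,
$$\#\{j:j\text{ is }q\text{-bad}\}\le2q^2G_q/\delta.\tag{12}$$

*Step 2: concentration for the other indices.* Suppose that $j$ is not $q$-bad. Splitting the spectrum at $q/\delta$ gives
$$\mu(z_jA^{-1}z_j)\le\omega_j+\delta/q\le2\delta/q.$$
Write a centered $u$ as $u_1+u_2$, where $u_1$ is its projection on the span of $\varphi_1,\dots,\varphi_m$. Then $\mathcal E(u)=\mathcal E(u_1)+\mathcal E(u_2)$. By Cauchy–Schwarz, $u_1^2\le\mathcal E(u_1)\sum_{k\le m}\varphi_k^2/\gamma_k$. Therefore
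$$\mu(b_j^2u_1^2)\le\frac{4N\delta}{q^2}\mathcal E(u_1),\qquad\mu(u_2^2)\le\frac\delta q\mathcal E(u_2).$$
Put $M_0=\sqrt N\delta/q$. Since $|z_j|\le b_j\le2\sqrt N$, these bounds yield
$$|\mu(z_ju_2^2)|\le2M_0\mathcal E(u_2),\qquad2|\mu(z_ju_1u_2)|\le2M_0\mathcal E(u).$$

For the remaining term, let $(\xi,\xi')$ have the symmetric law $\mu(dx)P_\delta(x,dy)$. By antisymmetry, $(g_j(\xi)-g_j(\xi'))u_1(\xi)u_1(\xi')$ has mean zero. Hence
$$\mu(z_ju_1^2)=\mathbb E\big[(g_j(\xi)-g_j(\xi'))\,u_1(\xi)\,(u_1(\xi)-u_1(\xi'))\big].$$
As $\mathbb E(u_1(\xi)-u_1(\xi'))^2\le2\delta\mathcal E(u_1)$, we obtain
$$|\mu(z_ju_1^2)|\le\big(2\delta\,\mathcal E(u_1)\,\mu(b_j^2u_1^2)\big)^{1/2}\le2\sqrt2M_0\mathcal E(u_1).$$

Lemma 1 thus applies to $z_j$ with $M=5M_0$. Taking $s=\pm1/(10M_0)$ gives $\mathbb Ee^{q|\zeta_j|/10}\le2e^{q/25}$. Since $t_+^2\le e^t$,
$$\mathbb E(|\zeta_j|-21)_+^2\le200q^{-2}e^{q/25-21q/10}\le200e^{-2q}.\tag{13}$$

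*Step 3: summation.* Suppose that $q$ is the first integer for which $j$ is $q$-bad. Then $j$ contributes at most $200e^{-2(q-1)}$ to (11). This follows from (13) if $q>1$, and from $\mathbb E\zeta_j^2\le2$ if $q=1$. An index that is never bad contributes zero. By (12), the total is at most
$$\frac{400e^2}\delta\sum_{k\le N}\frac1{\gamma_k}\sum_{q\ge\max(1,\delta\gamma_k)}q^2e^{-2q}\le\frac C\delta\sum_{k\le N}\frac{e^{-\delta\gamma_k}}{\gamma_k}\le CN\,V_T(N).\qquad\square$$

**Proof of Theorem 2.** Consider one coefficient. Put $\tau=\kappa N^{-1/2}$ and $r=(|\widehat\beta-\beta|-\tau/2)_+$. If the coefficient is kept, then $\tau/2\le|\beta|+r$ and the error is at most $\tau/2+r$. If it is discarded, the error is $|\beta|\le3\tau/2+r$. In both cases the error is at most $2\min(|\beta|,\tau)+2r$.

Apply Theorem 1 to $\psi_1,\dots,\psi_N$, padded with zeros to a family of size $aN$. Since $21\sqrt{B/(aN)}\le\tau/2$, this proves (4).

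Under (1),
$$\sum_{j\ge1}\min(\beta_j^2,\tau^2)=\int_0^\tau2u\,\#\{j\ge1:|\beta_j|>u\}\,du\le Q\tau^{2\theta}/\theta.$$
Now take $N=\lfloor N_*/a\rfloor$ and use (9). □

**Proof of Theorem 3.** Let $\Pi$ be the orthogonal projection on the random span in Step 2, written as a matrix in the basis $\psi_1,\dots,\psi_{2^K}$. Let $\xi$ be the vector of coefficient errors on $[2T/3,T]$. By Pythagoras' theorem,
$$\|\widetilde f-f\|^2\le\min_{m<K}\|\widehat f_{2^m}-f\|^2+|\Pi\xi|^2.$$
For large $T$, some $m<K$ satisfies $N_*/(6a)<2^m\le N_*/(3a)$. Since $V_{T/3}(N)\le3V_T(3N)$, Theorem 2 bounds the expectation of the first term by $CR_T$.

By the Markov property and (C), the maximal correlation between the two time intervals is at most $e^{-\lambda_1T/3}$. The Hilbert–Schmidt norms of $\Pi$ and $\xi\xi^\top$ are at most $\sqrt K$ and $4C_E2^K$. Replacing $\Pi$ with an independent copy therefore changes $\mathbb E\operatorname{tr}(\Pi\xi\xi^\top)$ by at most
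$$4C_E\sqrt K\,2^Ke^{-\lambda_1T/3}=o(1/T).$$
For an independent copy, Lemmas 1 and 2 bound this expectation by
$$6C_f\sum_{k\le K}\frac1{T\lambda_k}\le6C_f\Big(\frac K{N_*}+eV_T(N_*)\Big)\le CR_T.$$
Here we separated the terms with $T\lambda_k\ge N_*$ and used $K\le N_*^{1-\theta}$. □

The lower bound needs an information inequality. With $t$ tending to zero along $1,1/2,1/3,\dots$, define
$$D_j(u)=\liminf_{t\to0}\frac1{2t}\mathbb E_1\big[\psi_j(X_0)^2(u(X_t)-u(X_0))^2\big].$$

**Lemma 3.** *Assume (L.1) and (L.2). For $f\in\mathcal D$, the process $\mathbb P_f$ satisfies (C). If $f,f'\in\mathcal D$ and $f-f'=\pm\tau\psi_j$, then*
$$\mathrm{KL}(\mathbb P_f\,|\,\mathbb P_{f'})\le\tau^2\{2+12C_LT\lambda_j+48TD_j(f')\}.$$

**Proof.** The symmetric Feynman–Kac semigroup $\exp\{-t(A_0-A_0h/h)\}$ fixes $h$. Conjugating it by $h$ gives a Markov semigroup, symmetric on $L^2(f\nu)$, whose stationary law on paths is (5). Its form is
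$$\mathcal E_f(u)=\mathcal E_0(hu)-\nu(u^2hA_0h).$$
We also have $\mathcal E_f(u)=\lim_{t\to0}(2t)^{-1}\mathbb E_f(u(X_t)-u(X_0))^2$. On $[0,t]$, the density (5) lies between $\frac12e^{-t\|A_0h/h\|_\infty}$ and $\frac32e^{t\|A_0h/h\|_\infty}$. Thus $\frac12\mathcal E_0\le\mathcal E_f\le\frac32\mathcal E_0$. The min–max formula gives $\gamma_k\ge\gamma_k^0/3\ge\lambda_k$.

Taking the expectation of the log likelihood ratio gives
$$\mathrm{KL}(\mathbb P_f\,|\,\mathbb P_{f'})=\nu\big(f\ln(f/f')\big)+T\mathcal E_{f'}\big(\sqrt{f/f'}\big).$$
The first term is at most $\nu((f-f')^2/f')\le2\tau^2$. The square root is 1-Lipschitz on $[1/3,3]$, so the second is at most $\frac32T\tau^2\mathcal E_0(\psi_j/f')$. Finally,
$$\Big(\frac{\psi_j(y)}{f'(y)}-\frac{\psi_j(x)}{f'(x)}\Big)^2\le8(\psi_j(y)-\psi_j(x))^2+32\psi_j(x)^2(f'(y)-f'(x))^2.$$
Hence $\mathcal E_0(\psi_j/f')\le8\mathcal E_0(\psi_j)+32D_j(f')$. □

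**Proof of Theorem 4.** Lemma 3 and Theorem 2 give the inclusion and the upper bound. We prove the lower bound on $\mathcal P_0$, for large $T$.

*Step 1: choice of coordinates.* Put $N_0=\lceil(4/R_T)^{1/\theta}\rceil$ and $N=2N_0$. Then $N^{-\theta}\asymp R_T$ and $V_T(N_0)\ge3N_0^{-\theta}$. Define the nonincreasing sequences
$$p_k=e^{-T\lambda_k/N},\qquad\sigma_k^2=\max\Big(\frac1N,\frac1{T\lambda_k}\Big),\qquad w_k=p_k\sigma_k^2.$$

Let $n=\lceil N^{1-\theta/2}\rceil$. We claim that $\sum_{k\le n}w_k\ge N^{-\theta}$. Otherwise $w_n\le N^{-\theta}/n$ and $p_n\le Nw_n\le N^{-\theta/2}$. This gives the contradiction
$$V_T(N_0)\le\sum_{k\le N}p_kw_k\le N^{-\theta}+Np_nw_n\le2N^{-\theta}.$$

Let $m\le n$ be the first index with $W:=\sum_{k\le m}w_k\ge N^{-\theta}$. Since $R_T\ge c/T$, we have $\sigma_1^2\le CN^{-\theta}$, and therefore $W\asymp N^{-\theta}$.

All the $\sigma_k^2$ lie in $[1/N,1]$. Divide $\{1,\dots,m\}$ into at most $\lceil2/\theta\rceil$ sets on each of which $\sigma_k^2$ varies by a factor of at most $N^{\theta/2}$. One of these sets, denoted by $J$, satisfies
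$$\sum_{k\in J}w_k\ge cW,\qquad\sigma_J^2\sum_{k\in J}p_k\le N^{\theta/2}W\le CN^{-\theta/2},\tag{14}$$
where $\sigma_J=\max_{k\in J}\sigma_k$.

We also have
$$\sum_{k\le m}w_k\psi_k(x)^2\le C_EW,\qquad\max_{k\le m}\sigma_k\|\psi_k\|_\infty\le CN^{-\theta/4}.\tag{15}$$
The first bound follows from (E) by summation by parts. For the second, use $\|\psi_k\|_\infty^2\le C_Ek$. If $\sigma_k^2=1/N$, then $k\sigma_k^2\le n/N$. Otherwise $p_k>1/e$, and $k\sigma_k^2\le ekw_k\le eW$.

*Step 2: the prior.* Fix a small $\varepsilon\in(0,1)$. For $j\in J$, independently, let $\beta_j=\pm\varepsilon\sigma_j$ with probability $p_j/20$ each, and let $\beta_j=0$ otherwise. Put $f=1+\sum_{j\in J}\beta_j\psi_j$ and $f_{-j}=f-\beta_j\psi_j$.

By (15) and Bernstein's inequality for independent variables, for every $x$,
$$\mathbb P\big(|f_{-j}(x)-1|>\tfrac12N^{-\theta/8}\big)\le2\exp(-cN^{\theta/8}).\tag{16}$$
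A union bound over $F_n$ shows that $\|f_{-j}-1\|_\infty\le N^{-\theta/8}$ with probability tending to one, uniformly in $j$. By Markov's inequality, the event
$$\Omega_j=\{\|f_{-j}-1\|_\infty\le1/4,\ \|f_{-j}-1\|^2\le\varepsilon^2W\}$$
therefore has probability at least $4/5$.

On $\Omega_j$, each possible value of $\beta_j$ gives $f\in\mathcal D$ and $\sum_{k\ge1}\beta_k^2\le C\varepsilon^2N^{-\theta}$. All nonzero coefficients have index at most $N$ and size at least $\varepsilon N^{-1/2}$. In particular,
$$\sum_{k\ge1}|\beta_k|^{2(1-\theta)}\le(\varepsilon^2/N)^{-\theta}\sum_{k\ge1}\beta_k^2\le C\varepsilon^{2(1-\theta)}.$$
Both conditions in (1) thus hold on $\Omega_j$ if $\varepsilon$ is small.

*Step 3: testing one coordinate.* Condition on $f_{-j}$, within $\Omega_j$, and on the sign attached to coordinate $j$. Two hypotheses remain. The nonzero one has weight $p_j/10$, and the odds against it are at least $e^{t_j}$, where $t_j=2+\ln(1/p_j)$.

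Let $\ell_j$ be the log likelihood ratio of the nonzero hypothesis to the zero one. Let $K_j$ be its mean under the nonzero hypothesis. The mean of its negative part is at most $1/e$. Hence $\ell_j\le t_j$ with probability at least $1-(K_j+1/e)/t_j$.

Since $u^2+(u-\tau)^2\ge\tau^2/2$, the conditional Bayes risk for $\beta_j$ is at least
$$\frac{\varepsilon^2w_j}{20}\Big(1-\frac{K_j+1/e}{t_j}\Big).$$
Every $\Omega_j$ is contained in $\{f\in\mathcal D\cap\mathcal F_\theta\}$. Summing over $j$ therefore gives, for any estimator,
$$\sup_{\mathcal P_0}\mathbb E\|\widehat f-f\|^2\ge\frac{\varepsilon^2}{20}\sum_{j\in J}w_j\Big(\frac35-\frac{\mathbb E[\mathbf 1_{\Omega_j}K_j]}{t_j}\Big).\tag{17}$$

*Step 4: the average information.* We have $T\lambda_j\sigma_j^2=\max(1,\ln(1/p_j))\le t_j$. Lemma 3 gives
$$\sum_{j\in J}\frac{w_j}{t_j}\mathbb E[\mathbf 1_{\Omega_j}K_j]\le C\varepsilon^2W+48T\sigma_J^2\sum_{j\in J}w_j\mathbb ED_j(f_{-j}).$$
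The prior coefficients are independent and centered. Fatou's lemma, (15) and (L.1) therefore give
$$\sum_{j\in J}w_j\mathbb ED_j(f_{-j})\le C_EW\sum_{k\in J}w_k\mathcal E_0(\psi_k)\le CW\sum_{k\in J}w_k\lambda_k.$$
Separating the cases $p_k\ge N^{-2}$ and $p_k<N^{-2}$, we get
$$Tw_k\lambda_k=p_k\max(1,\ln(1/p_k))\le2p_k\ln N+1/N.$$
By (14), $T\sigma_J^2\sum_{k\in J}w_k\lambda_k\le CN^{-\theta/2}\ln N$, which tends to zero.

The total subtracted in the sum in (17) is thus at most $(C\varepsilon^2+o(1))W$. For a small fixed $\varepsilon$, the right side of (17) is at least $cW\ge cR_T$. □

**Proof of Proposition 1.** Put $s=\lceil T^{(1-\theta)/2}\rceil$ and $N=\lfloor T\min(\lambda_s,s)/\ln T\rfloor$. Splitting the sum at $s$ gives $V_T(N)\le(s+N/T)/(T\lambda_1)\le CN^{-\theta}$. Hence
$$R_T\le C\Big(\frac{\ln T}{T\min(\lambda_s,s)}\Big)^\theta.\tag{18}$$

Next put $n=\lfloor T^2\rfloor$ and suppose that $\lambda_n\le T$. For large $T$, the integer $N=\lceil2T\lambda_n/(\theta\ln T)\rceil$ is at most $n$, and $V_T(N)\ge T^{-\theta/2}/\ln T\ge N^{-\theta}$. By (8),
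$$R_T\ge c\Big(\frac{\ln T}{T\lambda_n}\Big)^\theta.\tag{19}$$

These bounds prove (i) and (iii). By monotonicity, the two summability conditions in (iv) are equivalent to $\liminf\lambda_k/\ln k>0$ and to $\lambda_k/\ln k\to\infty$, respectively. Sufficiency follows from (18). Necessity follows from (19) along a subsequence $T=\sqrt n$.

For (ii), put $L=(N/T)^{d/2}$. If $1\le L\le N$, then $TV_T(N)\asymp\sum_{k\le L}k^{-2/d}$. Apply (8) with $N=\lceil T^{d/(d-2+2\theta)}\rceil$ if $d>2$, and with $N=\lceil(T/\ln T)^{1/\theta}\rceil$ if $d=2$.

For (v), letting $N\to\infty$ gives $R_T\le T^{-1}\sum_k1/\lambda_k$. Conversely, suppose that $R_T=O(1/T)$. Then (9) gives $T/N_*\to0$ and $TV_T(N_*)=O(1)$. Fatou's lemma yields $\sum_k1/\lambda_k<\infty$. □

**Proof of Corollary 1.** We have $\mu(g_j)=\langle m,\psi_j\rangle$. The family $g_0,\dots,g_N$ satisfies the hypotheses of Theorem 1 with $B=(1+C_E)\|\rho\|_\infty^2/c_f^2$. The proof of Theorem 2 applies to these $N+1$ coefficients. □

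**Proof of Theorem 5.** Passing from $\mathcal I_k$ to $\mathcal I_{k+1}$ doubles one side of the box. Thus $\mathcal J_k$ is a complete system of residues modulo $(2^{r_i(k)})_i$. Also,
$$e_me_{m'}=\cos(2\pi(m-m')\cdot U)+\sin(2\pi(m+m')\cdot U).$$
For $m,m'\in\mathcal J_k$, summation over the nodes $\eta$ gives $2^k\mathbf 1_{\{m=m'\}}$. Hence the matrix $2^{-k/2}(e_m(\eta))$ is orthogonal, as Goh's construction requires. The boxes exhaust all indices, so we obtain an orthonormal basis. Since $e_m^2\le2$, condition (E) holds with $C_E=4$.

The eigenvalues of $A_0$ are the sums $\sum_im_ia_i$ over finitely supported sequences of nonnegative integers. Therefore, for $t>0$,
$$k+1\le e^{t\gamma_k^0}\prod_i(1-e^{-ta_i})^{-1}\le\exp(t\gamma_k^0+Ct^{-1/\alpha}).$$
Choosing $Ct^{-1/\alpha}=\frac12\ln(k+1)$ gives $\gamma_k^0\ge c\ln^{1+\alpha}(ek)$.

The pairs $(1,1),\dots,(k,1)$ all satisfy $i^\alpha4^r\le4k^\alpha$. Hence $i^\alpha4^{r_i(k)}\le4k^\alpha$ whenever $r_i(k)\ge1$. A function $g$ in the span of $\{e_m:m\in\mathcal I_k\}$ is therefore a trigonometric polynomial $G(U)$ in at most $k$ variables, whose degrees $d_i$ satisfy $\sum_ia_id_i^2\le Ck^{1+\alpha}$.

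With $\phi=\Phi'$, we have
$$A_0g=\sum_ia_i\big(2Z_i\phi(Z_i)\partial_iG-\phi(Z_i)^2\partial_i^2G\big),\qquad\Gamma(g):=\sum_ia_i\phi(Z_i)^2(\partial_iG)^2,$$
and $\mathcal E_0(g)=\nu(\Gamma(g))$. Bernstein's inequality $\|\partial_iG\|_p\le2\pi d_i\|G\|_p$ gives, for $p\in\{2,\infty\}$,
$$\|A_0g\|_p\le Ck^{1+\alpha}\|g\|_p,\qquad\|\Gamma(g)^{1/2}\|_p^2\le Ck^{1+\alpha}\|g\|_p^2.\tag{20}$$
This proves (L.1). The formula for $A_0$ holds for every smooth $G$ of finitely many variables, which proves (L.2).

Finally, by the same inequality, a dyadic grid of mesh at most $(4\pi k2^k)^{-1}$ in the active variables has the property required in (L.3). It can be chosen with $\exp(O(k^2))$ points. Theorem 4 and Proposition 1(i) now give the rate. □

The sampling lower bound rests on one more lemma.

**Lemma 4.** *For the process (6), every $\Delta>0$ and every $g$ in the domain of $A_0$,*
$$\Big\|\mathbb E_1\Big[\int_0^\Delta A_0g(X_t)\,dt\ \Big|\ X_0,X_\Delta\Big]\Big\|_2\le4\|g\|.$$

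**Proof.** Write $\mathbb E_1[Z_i(X_t)\mid X_0,X_\Delta]=\varrho_i(t)\widetilde Z_i(t)$, where $\widetilde Z_i(t)$ is standard normal. For $t\le\Delta/2$, put $u=e^{-2a_it}$ and $w=e^{-2a_i(\Delta-t)}\le u$. The conditional variance is
$$1-\varrho_i(t)^2=\frac{(1-u)(1-w)}{1-uw}\ge\frac{1-u}{1+u}.$$
Thus $\varrho_i(t)^2\le2u/(1+u)\le\sqrt u$. By symmetry, $\varrho_i(t)\le e^{-a_i\min(t,\Delta-t)/2}$ on $[0,\Delta]$.

Let $H_m=\prod_iH_{m_i}(Z_i)$ be a normalized Hermite eigenfunction, with eigenvalue $\Lambda_m=\sum_im_ia_i$. By Mehler's formula,
$$\mathbb E_1[H_m(X_t)\mid X_0,X_\Delta]=\prod_i\varrho_i(t)^{m_i}H_{m_i}(\widetilde Z_i(t)).$$
For distinct $m$, these variables are orthogonal, even at different times. The operator in the lemma therefore maps the $H_m$ to orthogonal variables. Their norms are at most
$$\Lambda_m\int_0^\Delta e^{-\Lambda_m\min(t,\Delta-t)/2}\,dt\le4.\qquad\square$$

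**Proof of Theorem 6.** (i) Put $A^\Delta=(I-P_\Delta)/\Delta$. It generates a symmetric Markov semigroup, and its relaxation rates are at least $\frac12\min(\lambda_k,1/\Delta)$.

For bounded $g$, let $\Lambda$ be the supremum in (10), computed with the form of $A^\Delta$. As operators,
$$0\le P_\Delta\le I-\Delta(g-\Lambda)\le e^{-\Delta(g-\Lambda)}.$$
Hence $\|P_{\Delta/2}e^{\Delta g}P_{\Delta/2}\|=\|e^{\Delta g/2}P_\Delta e^{\Delta g/2}\|\le e^{\Delta\Lambda}$, and
$$\mathbb E\exp\Big(\Delta\sum_{i=1}^ng(X_{i\Delta})\Big)=\mu\big((P_{\Delta/2}e^{\Delta g}P_{\Delta/2})^n1\big)\le e^{T\Lambda}.$$
This is (10) for sample averages.

The proof of Theorem 1 uses the law of the observations only through (10). It therefore applies with $A^\Delta$ and its semigroup. So does Theorem 2, with $V_T(N)$ replaced by the upper bound
$$2V_T(2N)+\frac{2N}ne^{-n/(2N)}.$$
Take $N=\lfloor\min(N_*,n/\ln n)/(2a)\rfloor$ in the resulting version of (4).

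(ii) The lower bound $cR_T$ persists under sampling. It remains to prove the lower bound $cN^{-\theta}$, where now $N=n/\ln n$.

*The prior.* Choose $k$ with $2^k\le N^{1-\theta/2}<2^{k+1}$. Put $s=\lceil N^{1-\theta}\rceil$ and $M=\lfloor2^k/s\rfloor\asymp N^{\theta/2}$. Form $s$ disjoint blocks of $M$ wavelets of level $k$. In each block, independently, choose one wavelet uniformly and give it the coefficient $\pm\tau$ with a random sign, where $\tau=\varepsilon N^{-1/2}$. Call the sum $g$, and put $f=1+g$.

For small $\varepsilon$, the coefficients satisfy (1). At each point, $g$ has variance at most $CN^{-\theta}$, and its summands are bounded by $CN^{-\theta/4}$. As in (16), the event $\|g\|_\infty\le N^{-\theta/8}$ has probability at least $1/2$ for large $T$. Condition the prior on this event. It is then supported in $\mathcal D\cap\mathcal F_\theta$.

*The information in one step.* The logarithm of (5) on $[0,\Delta]$ is
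$$Y=\frac{\ln f(X_0)+\ln f(X_\Delta)}2+\int_0^\Delta\Big(\frac{A_0g}{2f}+\frac{\Gamma(g)}{4f^2}\Big)(X_t)\,dt.$$
Its linear part is
$$Y_1=\frac12\Big(g(X_0)+g(X_\Delta)+\int_0^\Delta A_0g(X_t)\,dt\Big).$$
Put $L=\ln^{1+\alpha}n$. By (20) and $\Delta\le1$, we have $\|Y\|_p\le CL\|g\|_p$ for $p\in\{2,\infty\}$, and $\|Y-Y_1\|_2\le CL\|g\|_\infty\|g\|$. Thus, for large $T$,
$$\|e^Y-1-Y_1\|_2\le CL^2\|g\|_\infty\|g\|\le\|g\|.$$

Lemma 4 gives $\|\mathbb E_1[Y_1\mid X_0,X_\Delta]\|_2\le3\|g\|$. The likelihood ratio of $(X_0,X_\Delta)$ is $\mathbb E_1[e^Y\mid X_0,X_\Delta]$, so its $\chi^2$ divergence is at most $16\|g\|^2$. By the chain rule, the Kullback–Leibler divergence of the whole sample from its law under $\mathbb P_1$ is at most
$$16n\|g\|^2=16\varepsilon^2s\ln n.$$

*Fano's inequality.* Fix $u\in H$. In each block, mark an index where the coefficient of $u$ is largest in absolute value. A block whose chosen index is not the marked one contributes at least $\tau^2/2$ to $\|u-f\|^2$. Hence the conditioned prior probability of $\|u-f\|^2\le s\tau^2/4$ is at most $2\cdot2^sM^{-s/2}\le M^{-s/4}$.

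Compare the joint law of $f$ and the sample with the product of the prior and the sample law under $\mathbb P_1$. The data processing inequality gives, for every estimator,
$$\mathbb P\big(\|\widehat f-f\|^2\le s\tau^2/4\big)\le\frac{16\varepsilon^2s\ln n+\ln2}{(s/4)\ln M}\le\frac12,$$
provided that $\varepsilon$ is small and $T$ is large. The minimax risk is therefore at least $s\tau^2/8\ge cN^{-\theta}$.

Finally, $\ln n/n=O(1/(T\ln^\alpha T))$ holds exactly when $n\ge cT\ln^{1+\alpha}T$ for some $c>0$. This is the stated condition on $\Delta$. □
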